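# Certified ControlSynth Neural ODEs: The Logarithmic Cost of Guaranteed Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

ControlSynth Neural ODEs (CSODEs) are continuous-time networks whose convergence is certified by a linear matrix inequality (LMI). Many convergent networks fail this test. Universality theorems show that larger certified networks can approximate them, but do not say how large those must be. We determine the required growth up to a squared log-log factor. If an exponentially convergent, bias-free ReLU network fails the LMI by any positive margin, then every certified ReLU network that approximates it within $\varepsilon$ for all time has $\Omega\big(\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2\big)$ neurons. This holds for any number of hidden states, any weights and any feedback connections. Conversely, $O(\log(1/\varepsilon))$ copies of an exponentially convergent network always suffice. For continuously differentiable activations the cost stays bounded: one finite certified network reproduces the given network exactly on a ball.

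## 1 Introduction

Neural ODEs [2] need not forget their initial conditions. Mei, Zheng and Li [1] introduced CSODEs to combine a flexible architecture with a tractable guarantee that they do. The guarantee is an LMI, and the flexibility comes from adding subnetworks and increasing their width.

The LMI is only a sufficient condition. For modeling, this need not matter, because a network that fails the test might be replaced by another network with the same input-output behavior that passes it. The relevant question is therefore how many neurons the guarantee costs.

Our main contribution is a lower bound on this cost (Theorem 1). For bias-free ReLU networks, no fixed number of neurons can repair a strict failure of the LMI, even approximately. The number of neurons must be multiplied by $(\log(1/\varepsilon))^{1-o(1)}$. This already happens for a network with two states and two neurons. We also show that a factor $O(\log(1/\varepsilon))$ always suffices (Theorem 2), and that the growth is caused by the kink of the activation: for $C^1$ activations there is an exact finite replacement (Theorem 3).

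## 2 Certified ControlSynth Neural Ordinary Differential Equations

After stacking its subnetworks, a CSODE takes the form
$$\dot x=F(x)+u,\qquad F(x)=A_0x+Af(Wx+b)+d,\qquad x\in\mathbb R^n. \tag{1}$$
The map $f$ applies a Lipschitz activation $f_i$ to coordinate $i$. Each coordinate is a *neuron*, and $W_i$ is the corresponding row of $W$. We write $u$ for the whole control term, denoted $g(u)$ in [1]. It may be any bounded measurable signal.

**Definition 1.** The network is *certified* if there are $P\succ0$, numbers $D_i>0$, and intervals $[\alpha_i,\beta_i]$ containing all difference quotients of $f_i$, such that
$$2\xi^\top P(A_0\xi+Ap)+\sum_iD_i(p_i-\alpha_iW_i\xi)(\beta_iW_i\xi-p_i)<0\quad\text{for all }(\xi,p)\ne0. \tag{2}$$

Taking $\xi$ to be the difference of two solutions shows that a certified network contracts in the $P$-norm. Thus every bounded input has a unique bounded solution on $\mathbb R$, and this solution is globally asymptotically stable [3].

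**Remark 1.** Inequality (2) is the incremental circle criterion. It is the quadratic, neuron-wise form of the error-system condition in [1, Theorem 1]. That paper also adds terms $2\Lambda_i\int_0^{W_i\xi}f_i$ to the Lyapunov function. These do not enlarge the class when only neuron-wise sector inequalities are used, since substituting $\beta_iW_i\xi$ for $f_i(W_i\xi)$ gives (2) again. We do not consider inequalities that couple different neurons. The separate boundedness conditions of [1] are not needed, because (2) implies boundedness.

## 3 Related Work

**Convergence and LMIs.** Convergent systems go back to Demidovich and Yakubovich; see [3]. Certificates of type (2) also define recurrent equilibrium networks [4] and the contracting networks of [5]. Diagonally scaled small-gain tests are necessary for stability against all time-varying operator perturbations [8, 9]. In Theorem 1 the nonlinearity is fixed and the realization is free, and the same test again marks the threshold.

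**Universality of Stable Models.** Stable models approximate all fading-memory systems [6], and this remains true under a contraction certificate [4]. Álvarez-López, Ortega and Rossmannek [7] recently proved universality of contracting continuous-time networks. These density results do not determine the necessary size. Picard iteration has been used to express nonlinear ODEs through deep linear state-space layers [11], and contracting recurrences have been related to stacks of logarithmic depth [12]. Theorem 2 uses the same idea. We know of no earlier lower bound, growing with the accuracy, on the size cost of (2) when the replacement may contain feedback.

**Sources of the Techniques.** The lower bound combines the resisting oracles of Nemirovsky and Yudin [13] with dither inputs [14, 15]. Lemma 1 uses the extremal norm of a switched system [16], and Lemma 2 is a standard argument for positive systems [17]. The closest relative of Theorem 3 that we know is linear: up to scaling, a rational function regular on a closed polydisk has a contractive, possibly non-minimal, realization [10].

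## 4 Theoretical Results: The Size of Certified Models

We call the network (1) to be replaced the *target*. It has $k_F$ neurons, and $F$ has Lipschitz constant $\ell$.

**Assumption 1.** The target is exponentially convergent: there are $\kappa\ge1$ and $c>0$ such that any two solutions with the same input satisfy
$$\|x(t)-x'(t)\|\le\kappa e^{-ct}\|x(0)-x'(0)\|,\qquad t\ge0 .$$

**Definition 2.** A solution of (1), together with its bounded input, is *admissible* if $\|x(t)\|\le1$ for all $t\ge0$. An *$\varepsilon$-model* is a system
$$\dot z=\hat F(z)+Bu,\qquad z(0)=\iota(x(0)),$$
with a linear readout $C$, such that $\sup_{t\ge0}\|Cz(t)-x(t)\|\le\varepsilon$ for every admissible solution. Here $\hat F$ is a network as in (1), of any dimension, and $\iota$ is affine.

An activation is *two-slope* if it is a linear combination of $s$ and $|s|$. ReLU, leaky ReLU and parametric ReLU are examples.

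**Assumption 2.** The target has two-slope activations and, as in [1], no biases: $b=0$ and $d=0$.

After absorbing linear terms and merging parallel neurons, such a target reads
$$F(x)=A_0x+A|Wx|, \tag{3}$$
where the rows $W_j$ are pairwise non-parallel unit vectors. The matrix $A_0$ is Hurwitz by Lemma 1. Define
$$G(s)=W(sI-A_0)^{-1}A,\qquad \gamma(G)=\inf_{D\succ0\text{ diagonal}}\ \sup_{\omega\in\mathbb R}\|D^{1/2}G(i\omega)D^{-1/2}\|.$$
By the bounded real lemma, (3) is certified exactly when $\gamma(G)<1$. In that case the target is its own certified model.

**Theorem 1 (lower bound).** *Let Assumptions 1 and 2 hold, and let $\gamma(G)>1$. There is $c_F>0$ with the following property. For every $N\ge1$ and all sufficiently small $\varepsilon$, every certified $\varepsilon$-model of $N$ uncoupled copies of the target that has two-slope activations has at least*
$$c_F\,N\,\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}$$
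*neurons.*

The proof is in Appendix B. The model's state dimension, weights, biases, contraction rate and certificate are unrestricted. The case $N=1$ concerns the target itself. The dependence on $N$ shows that the overhead is multiplicative.

The idea is as follows. A rapidly oscillating input replaces each kink by a convex function that an adversary can choose, and each model neuron evaluates this function at one point. Because of feedback, the evaluations occur in no particular order, so we weight them by the model's own multipliers $D_i$. If nearly all the weight near the target's evaluation points followed those points under every small change of the function, it would supply multipliers for the target. The adversary can therefore remove a fixed fraction of that weight at each scale.

The inputs in this argument are large compared with the state. For relative error they can be scaled down, and the restriction on the model's activations can be relaxed.

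**Corollary 1.** *The bound of Theorem 1 also holds for certified networks whose activations have one-sided derivatives everywhere, under the following accuracy requirement. Started at its zero-input equilibrium, the network satisfies $\sup_t\|Cz-x\|\le\varepsilon\sup_t\|x\|$ whenever $x(0)=0$ and $\sup_t\|u\|\le1$. In particular, no such network is a $0$-model.*

The next result shows that both bounds are optimal up to the log-log factors.

**Theorem 2 (upper bound).** *Let Assumption 1 hold, let $0<\varepsilon<1$, and put $L=\lceil8(\kappa\ell/c)^2\log(\kappa/\varepsilon)\rceil$. There is a certified $\varepsilon$-model with the target's activations, $Ln$ states and at most $Lk_F$ neurons. Its error is at most $\varepsilon\sup_t\|x(t)\|$.*

**Theorem 3 (smooth activations).** *Let Assumption 1 hold, and let the target's activations be $C^1$. Then the target has a certified $0$-model with finitely many states and neurons. Its activations can be taken Lipschitz, strictly increasing and zero at the origin.*

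Both proofs are in Appendix C. Theorem 3 uses the freedom, built into CSODEs, to give different subnetworks different activations.

## 5 An Illustrative Example

Consider
$$\dot x=-f(Vx)+u,\qquad V=\begin{pmatrix}2&-1\\1&2\end{pmatrix},$$
where the activation has slopes in $[\alpha,1]$ and $\alpha=0.01$. The Jacobians $-\operatorname{diag}(d_1,d_2)V$ are row diagonally dominant. Hence the network contracts in the maximum norm at rate $\alpha$, and Assumption 1 holds.

For the leaky ReLU $f(s)=\max(s,\alpha s)$,
$$G(s)=-\tfrac{1-\alpha}2\,V\big(sI+\tfrac{1+\alpha}2V\big)^{-1}.$$
The eigenvalues of $V$ are $2\pm i$. So $G(i\tfrac{1+\alpha}2)$ has an eigenvalue of modulus $\frac{\sqrt5}2\cdot\frac{1-\alpha}{1+\alpha}>1.09$, and $\gamma(G)>1$. By Theorems 1 and 2, the smallest certified two-slope $\varepsilon$-model has $(\log(1/\varepsilon))^{1+o(1)}$ neurons.

For $f(s)=\alpha s+(1-\alpha)\tanh s$, the slope interval is the same, so (2) fails again. By Theorem 3, this network nevertheless has an exact certified model.

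## 6 Conclusion

The LMI guarantee costs at most a logarithmic factor in size. For bias-free ReLU networks that strictly fail the LMI, nearly this factor is necessary. For smooth networks, the cost does not grow with the accuracy.

**Limitations and Future Work.** The squared log-log gap and the boundary case $\gamma(G)=1$ remain open. We have not proved a lower bound for absolute error under a fixed bound on the input amplitude. The models of Theorem 3 may be very large, and we make no claim about training them.

## Appendix A: Notation and Two Lemmas

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $|\cdot|$ acts entrywise. Other notation is local to each appendix.

**Lemma 1.** *Under Assumption 1, there is a norm with $\|\xi\|\le\|\xi\|_*\le\kappa\|\xi\|$ in which every Jacobian of $F$ has logarithmic norm at most $-c$. For $h=c/(4\kappa^2\ell^2)$, the map $T=\mathrm{id}+hF$ is $(1-ch/2)$-Lipschitz in this norm. In (3), $A_0$ is Hurwitz.*

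*Proof.* Every bounded Lipschitz curve solves (1) for the bounded input $\dot x-F(x)$. Take points of differentiability with Jacobians $J_1,\dots,J_m$. Let a curve rest at the $i$th point for time $t_i$ and move between consecutive points in time $\delta$.

During a rest, the flow has derivative $e^{t_iJ_i}$ at that point. During a move, the difference of two solutions changes by at most $e^{\ell\delta}-1$ times its length. Letting first the initial difference and then $\delta$ tend to zero gives
$$\|e^{t_mJ_m}\cdots e^{t_1J_1}\|\le\kappa e^{-c\sum t_i}.$$
Define $\|\xi\|_*$ as the supremum of $e^{c\sum t_i}\|e^{t_mJ_m}\cdots e^{t_1J_1}\xi\|$ over all such products. Then every Jacobian satisfies $\|e^{tJ}\|_*\le e^{-ct}$ and $\|J\|_*\le\kappa\ell$. Since $c\le\ell$,
$$\|I+hJ\|_*\le e^{-ch}+(h\kappa\ell)^2\le1-ch/2.$$
Rademacher's theorem gives the claim about $T$. Finally, in (3) we have $A_0=\frac12(DF(x)+DF(-x))$ for generic $x$, and the logarithmic norm is convex. ∎

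Let $f_i$ be $\ell_i$-Lipschitz. The *comparison matrix* of a network is $\bar A_0+|A|\operatorname{diag}(\ell_i)|W|$, where $\bar A_0$ is $A_0$ with its off-diagonal entries replaced by their absolute values. A matrix with nonnegative off-diagonal entries is Hurwitz exactly when it maps some positive vector to a negative vector.

**Lemma 2.** *A network with a Hurwitz comparison matrix is certified.*

*Proof.* Normalize $\ell_i=1$. The hypothesis, applied to the matrix and its transpose, gives positive vectors $r,r',q,q'$ with
$$\bar A_0r+|A|r'<0,\quad |W|r<r',\quad \bar A_0^\top q+|W|^\top q'<0,\quad |A|^\top q<q'.$$
Take $P=\operatorname{diag}(q_a/r_a)$, $D_i=q_i'/r_i'$ and the intervals $[-1,1]$. Put $X_a=|\xi_a|/r_a$ and $Y_i=|p_i|/r_i'$. Cauchy–Schwarz gives $D_i(W_i\xi)^2\le q_i'\sum_a|W_{ia}|r_aX_a^2$. Using $2XY\le X^2+Y^2$ on the cross terms, the left side of (2) is at most
$$\sum_aX_a^2\big[q_a(\bar A_0r+|A|r')_a+r_a(\bar A_0^\top q+|W|^\top q')_a\big]+\sum_iY_i^2r_i'\big(|A|^\top q-q'\big)_i .$$
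All coefficients are negative. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Test Signals and Reduction

We have $n\ge2$, since for $n=1$ Assumption 1 forces $\gamma(G)<1$. For a set $S$ of target neurons, $G_S$ denotes the principal submatrix of $G$. For a periodic signal $v$, we write $G_Sv$ for the periodic response and $\langle v\rangle$ for the time average.

**Lemma 3.** *If $\gamma(G)>1$, there are a nonempty set $S$, a period $\tau$ and $c_0>0$ with the following property. For every nonzero $d\in\mathbb R_+^S$, some continuous $\tau$-periodic $v:\mathbb R\to[-1,1]^S$ satisfies*
$$\sum_{j\in S}d_j\langle\Theta_j\rangle\ge c_0\sum_{j\in S}d_j,\qquad\text{where }\Theta_j=(G_Sv)_j^2-v_j^2 .$$

*Proof.* Choose $S$ minimal with $\gamma(G_S)>1$. Suppose that a nonzero diagonal $D\succeq0$, with support $S'$, satisfies $G_S^*DG_S\preceq D$ on the imaginary axis. Then $\gamma(G_{S'})\le1$, and the block of $G_S$ with rows in $S'$ and columns outside $S'$ vanishes. The other diagonal block, if present, has $\gamma\le1$ by minimality. Scaling makes the remaining off-diagonal block arbitrarily small, so $\gamma(G_S)\le1$. This is a contradiction.

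Hence, for each $d$, the matrix inequality with $D=\operatorname{diag}(d)$ fails at some frequency. By continuity we may take it nonzero and rational. A sinusoid at that frequency gives $\sum_j d_j\langle\Theta_j\rangle>0$. This condition is open in $d$, so finitely many sinusoids cover the simplex, with a common positive margin. They have a common period. ∎

We call these sinusoids and their time shifts *test signals*.

Now take a certified two-slope model. Absorb its linear terms and write
$$\hat F(z)=\hat A_0z+\hat A|\hat Wz+\hat b|+\hat d.$$
Rescale the neurons so that each row $w_i=\hat W_iB$ has norm $0$ or $1$. If $\alpha\le-1$ and $\beta\ge1$, both factors of $(p-\alpha s)(\beta s-p)$ are nonnegative combinations of $s+p$ and $s-p$. The product therefore dominates a positive multiple of $s^2-p^2$. So we may take the certificate in the form
$$2\zeta^\top P(\hat A_0\zeta+\hat Ap)+\sum_iD_i\big((\hat W_i\zeta)^2-p_i^2\big)<0. \tag{4}$$

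**Proposition 1.** *Let $S,\tau,c_0$ have the property in Lemma 3. There are $K$, depending only on $G_S,\tau,c_0$, and $k_0$, depending also on the target, such that the following holds. Suppose a certified two-slope $\varepsilon$-model has at most $k$ neurons, where $k\ge k_0$. Let $k_S$ count those for which $w_i$ is within $1/k$ of some $\pm W_j$ with $j\in S$. Then*
$$\log(1/\varepsilon)\le K(k_S+1)\log^2k .$$

*Proof of Theorem 1.* Each of the $N$ copies contains a copy of $S$, with the same $G_S$. Proposition 1 first shows that the number $k$ of neurons tends to infinity as $\varepsilon\to0$. For large $k$, no neuron is counted for two copies, so $k_S\le k/N$ for one of them.

If $k\ge N\log(1/\varepsilon)$, we are done. Otherwise $\log k\le2\log\log(1/\varepsilon)$ for small $\varepsilon$, and Proposition 1 gives the bound. ∎

Sections B.2–B.5 prove Proposition 1. They use only admissible solutions with $x(0)=0$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$, and are uniform over models, stages and times.

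### B.2 Experiments

Since $G_S$ is stable and strictly proper, its periodic impulse response is bounded. So there is $\Gamma\ge1$ such that every $\tau$-periodic $e$ satisfies
$$\max_j\sup_t|(G_Se)_j(t)|\le\Gamma\max_j\langle|e_j|\rangle. \tag{5}$$
Put $m=1/(4\Gamma|S|)$ and $H_j=\ker W_j$. Fix the following objects, independently of the model.

- Let $\nu$ be a symmetric probability measure with bounded density, whose compact support lies in the ball of radius $1/2$ and misses every $H_j$.
- Choose $\rho\in(0,1/4)$ such that $\nu\{q:wq>2\rho\}\ge1/4$ for every unit row $w$.
- For $j\in S$, let $\Sigma_j\subset H_j$ be the union of two opposite closed $(n-1)$-balls that lie within $\rho/2$ of the origin and miss the other hyperplanes. Let $\Sigma=\bigcup_j\Sigma_j$, and let $\pi$ restrict to the uniform probability measure on each $\Sigma_j$.
- Choose $\rho_0\in(0,\rho/2]$ such that $3\rho_0$ is less than the distance from $\operatorname{supp}\nu$ to every $H_l$, and from each $\Sigma_j$ to every $H_l$ with $l\ne j$.

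Whenever a point $y\in\Sigma$ appears, $j$ is the index with $y\in\Sigma_j$. Time ranges over $\mathbb T=\mathbb R/\tau\mathbb Z$, which is given total measure $1$.

A *profile* is a convex function $\phi$ with $\phi(p)=|p|$ for $|p|\ge\rho_0$. It is $1$-Lipschitz and equals $\mathbb E|p+X|$, where $-X$ has law $\phi''/2$. The variable $X$ has mean zero, and $|X|\le\rho_0$. A measurable family of profiles $\phi_{t,y}$ on $\mathbb T\times\Sigma$ defines the mean-zero probability measures
$$\mu_t=(1-m|S|)\,\nu+m\int_\Sigma\operatorname{law}\big(y+X_{t,y}W_j^\top\big)\,d\pi(y).$$

Let $\|\xi\|\le\rho_0$ and $s=W\xi$. Target neuron $j$ does not change sign on the parts of $\mu_t$ away from $H_j$. By symmetry and $\mathbb EX=0$, those parts contribute a constant $e_j^0$ to its average. Thus
$$\int|W_j(\xi+q)|\,d\mu_t(q)=e_j^0+e_j,\qquad e_j=m\int_{\Sigma_j}\phi_{t,y}(s_j)\,d\pi(y), \tag{6}$$
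with $e_j=0$ for $j\notin S$.

An *experiment* is a family of profiles together with a $\tau$-periodic solution of $\dot\xi=A_0\xi+Ae$ satisfying $\|\xi\|\le\rho_0$. Equivalently, $\dot\xi=\int F(\xi+q)\,d\mu_t+u_0$, where $u_0=-Ae^0$ is the same for all experiments. From now on $s$ and $e$ are restricted to $S$, so that $s=G_Se$.

**Lemma 4.** *In every experiment, the equation*
$$\dot\zeta=\int\hat F(\zeta+Bq)\,d\mu_t(q)+Bu_0 \tag{7}$$
*has a unique $\tau$-periodic solution, and it satisfies $\|C\zeta-\xi\|\le\varepsilon$.*

*Proof.* Fix $T>0$. The chattering lemma [15] states that ordinary controls are weakly dense in measure-valued controls. Here it gives piecewise constant curves $x^l$ in the unit ball with
$$\int_0^Th(t,x^l(t))\,dt\to\int_0^T\!\!\int h(t,\xi(t)+q)\,d\mu_t(q)\,dt$$
for every continuous $h$. Changing them on sets of vanishing measure makes them Lipschitz with $x^l(0)=0$. Extend them as constants after $T$. They are admissible, with inputs $\dot x^l-F(x^l)$.

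The model's responses satisfy $\frac d{dt}(z^l-Bx^l)=\hat F(z^l)-BF(x^l)$. By Gronwall's inequality, $z^l-Bx^l$ converges uniformly on $[0,T]$ to the solution of the averaged equation. Hence $x^l\rightharpoonup\xi$ and $z^l\rightharpoonup\bar z$, where $\bar z$ solves (7) from $\iota(0)+B\xi(0)$. The error bound survives weak limits, so $\|C\bar z-\xi\|\le\varepsilon$ for all $t\ge0$.

Equation (7) is an average of fields that contract in the same norm. Therefore $\bar z$ tends to its unique periodic solution. ∎

Put $\hat s_i=\hat W_i\zeta+\hat b_i$ and $\hat e_i=\int|\hat s_i+w_iq|\,d\mu_t$. Consider two experiments, the second marked by primes, and write $\Delta$ for differences. Since the measures have mean zero, $\Delta\dot\zeta=\hat A_0\Delta\zeta+\hat A\Delta\hat e$. Averaging (4) over a period gives
$$\sum_iD_i\langle\psi_i\rangle\le0,\qquad\psi_i=(\Delta\hat s_i)^2-(\Delta\hat e_i)^2. \tag{8}$$
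Neurons with $w_i=0$ have outputs $|\hat s_i|$ and satisfy $\psi_i\ge0$. We omit them from all sums and sets below.

Let $b_i=\big|\int|\hat s_i+w_iq|\,d(\mu_t'-\mu_t)\big|$. This is the change that neuron $i$ would see if it stayed at its position in the first experiment.

**Lemma 5.** *If $b_i<\rho/8$, then*
$$\psi_i\ge\tfrac18\min(|\Delta\hat s_i|,\rho)^2\,\mathbf 1\{|\hat s_i'|\le\rho\}-49b_i^2. \tag{9}$$

*Proof.* The map $p\mapsto\int|p+w_iq|\,d\mu_t'$ is $1$-Lipschitz. It is $\frac34$-Lipschitz on $[-2\rho,2\rho]$, because each half-space $\{\pm w_iq>2\rho\}$ has mass at least $1/8$.

If $|\hat s_i|>\rho$, then $b_i=0$, since the neuron is affine on the variable part of $\mu_t$. This proves (9) when both positions exceed $\rho$ in absolute value.

Otherwise put $x=\min(|\Delta\hat s_i|,\rho)$. Then $|\Delta\hat e_i|\le|\Delta\hat s_i|-x/4+b_i$. If $x\ge8b_i$, this gives $\psi_i\ge x^2/8$. If $x<8b_i$, then $x=|\Delta\hat s_i|$ and $|\Delta\hat e_i|\le7b_i$, so $\psi_i\ge x^2-49b_i^2$. ∎

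### B.3 The Adversary

For stages $r=0,\dots,k^2$, set
$$\delta_r=k^{-10(r+1)},\qquad a_r=k^{-3}\delta_r,\qquad\sigma_r=1-rk^{-2}.$$
A *configuration* at stage $r$ consists of an experiment and a frozen set $Z\subset\mathbb T\times\Sigma$, subject to the three conditions below.

A point $(t,y)$ is *active* if it is outside $Z$ and the time-$t$ slice of $Z$ in $\Sigma_j$ has measure at most $k^{-1/2}$. The preactivation of model neuron $i$ at the target's kink is
$$g_i(t,y)=\hat s_i(t)+w_i\big(y-s_j(t)W_j^\top\big).$$
The *near set* and its weight are
$$\mathcal N=\{(i,t,y):(t,y)\text{ active},\ |g_i(t,y)|\le2\delta_r\},\qquad\Phi=\lambda(\mathcal N).$$
Here $\lambda$ is the product of the weights $D_i$, the time measure and $\pi$. Let $\mathcal N_{ij}\subset\mathbb T\times\Sigma_j$ be the part of $\mathcal N$ belonging to $i$ and $j$. We require:

1. $Z$ has measure at most $(r+1)k^{-3}$ in each $\mathbb T\times\Sigma_j$.
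2. At active points, $\phi_{t,y}(p)\ge\phi_{t,y}(s_j(t))+\sigma_r|p-s_j(t)|$ for all $p$.
3. Each $\mathcal N_{ij}$ is empty or has measure greater than $k^{-4}$.

Condition 3 is enforced by *pruning*: while some $\mathcal N_{ij}$ violates it, add that set to $Z$. Each pair $(i,j)$ is treated at most once. So pruning adds at most $k^{-3}$ to $Z$ in each $\mathbb T\times\Sigma_j$, and it preserves condition 2. At stage $0$, take $\phi_{t,y}(p)=|p|$, $\xi=0$ and $Z=\varnothing$, and prune.

We record two consequences. First, by condition 1, the times at which $\Sigma_j$ has no active point have measure at most $2k^{-1/2}$. At all other times, a fraction at least $1-k^{-1/2}$ of $\Sigma_j$ is active.

Second, each time slice of $\mathcal N_{ij}$ lies in a slab. If the projection of $w_i$ on $H_j$ has length $\theta$, this slab has $\pi$-measure $O(\delta_r/\theta)$. So condition 3 gives
$$\mathcal N_{ij}\ne\varnothing\ \Longrightarrow\ \min_\pm\|w_i\pm W_j\|=O(k^4\delta_r). \tag{10}$$
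In particular, only the $k_S$ neurons of Proposition 1 occur in $\mathcal N$.

**The two children.** Fix a configuration at stage $r<k^2$ and a test signal $v$. Write $a=a_r$ and $\delta=\delta_r$. We define two new experiments, marked $+$ and $-$. At inactive points, keep the profile. At active points, put
$$\phi^\pm(p)=\max\big\{\phi(p),\ h^\pm+\sigma_{r+1}|p-s_j^\pm|\big\},\qquad h^\pm=\phi(s_j)+a(2\pm v_j(t)).$$
Here $s^\pm=s+\chi^\pm$, and $\chi^\pm$ is the continuous periodic solution of $\chi=G_S\tilde e$, where
$$\tilde e_j=m\int_{\Sigma_j}\Big[\mathbf 1_{\rm active}\,a(2\pm v_j)+\mathbf 1_{\rm inactive}\big(\phi(s_j+\chi_j)-\phi(s_j)\big)\Big]d\pi .$$
By (5) and $m\Gamma\le1/4$, this equation is a contraction in the supremum norm, and $|\chi_j^\pm|\le a$.

It follows that $\phi(s_j^\pm)\le\phi(s_j)+a\le h^\pm$. Hence $\phi^\pm(s_j^\pm)=h^\pm$ at active points. Thus (6) holds with $e^\pm=e+\tilde e$, and condition 2 holds with $\sigma_{r+1}$.

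Condition 2 for the parent gives $0\le\phi^\pm(p)-\phi(p)\le(4a-k^{-2}|p-s_j|)_+$. Consequently,
$$\phi,\phi^+,\phi^-\text{ differ by at most }4a,\text{ and agree unless }(t,y)\text{ is active and }|p-s_j|\le\delta/2. \tag{11}$$
The state $\xi$ changes by $O(a)$, and $\sum_r\delta_r=o(1)$. So $\xi=o(1)$ throughout the construction, and both children are experiments. After pruning, they are configurations at stage $r+1$, with near sets $\mathcal N^\pm$.

The first consequence above and (5) give
$$e_j^+-e_j^-=2ma\,v_j+o(a)\quad\text{whenever }\Sigma_j\text{ has an active point},\qquad s^+-s^-=2ma\,G_Sv+o(a)\quad\text{at all times}. \tag{12}$$

**What a neuron sees.** Put $\alpha=w_iW_j^\top$, so that $|\alpha|\le1$. The point $y$ contributes $m|\alpha|\phi(p)$ to the integrand of $\hat e_i$, where $p=(\hat s_i+w_iy)/\alpha$. Moreover, $|g_i|=|\alpha||p-s_j|$. If $\alpha=0$, the contribution does not depend on $\phi$.

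Therefore, by (11), comparing any two of the parent and its children gives $b_i\le4a$ and
$$b_i(t)^2\le16a^2\,\pi\{y:(t,y)\text{ active in the parent},\ |g_i(t,y)|\le\delta\}, \tag{13}$$
where $g_i$ is computed in the first of the two experiments.

### B.4 The Weight Decreases

**Lemma 6.** *Let $\eta=m^2c_0/1000$, and let $k$ be large. If $\Phi>0$, then for some test signal one of the children has $\lambda(\mathcal N^\pm)\le(1-\eta)\Phi$.*

*Proof.* Let $d_j$ be the $\lambda$-measure of the part of $\mathcal N$ over $\Sigma_j$, and take $v$ from Lemma 3. The average of $\int_{\mathcal N}\Theta_j(t)\,d\lambda$ over time shifts of $v$ is $\sum_jd_j\langle\Theta_j\rangle$. So after a shift,
$$\int_{\mathcal N}\Theta_j(t)\,d\lambda\ge c_0\Phi. \tag{14}$$
In this proof, "active" refers to the parent.

*Step 1: little weight enters.* Let $\mathcal E^\pm$ consist of the triples outside $\mathcal N$ for which $(t,y)$ is active and $|g_i^\pm|\le\delta$. On this set, $|\hat s_i^\pm|\le\rho$ and $|\hat s_i^\pm-\hat s_i|\ge\delta-a\ge\delta/2$. Apply (8), (9) and (13) to the parent and the child, in that order. This gives
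$$\frac{\delta^2}{32|S|}\,\lambda(\mathcal E^\pm)\le784a^2\Phi .$$
Hence $\lambda(\mathcal E^\pm)=o(\Phi)$.

Suppose that both children have weight greater than $(1-\eta)\Phi$. Since $\mathcal N^\pm\subset\mathcal N\cup\mathcal E^\pm$,
$$\lambda\big(\mathcal N\setminus(\mathcal N^+\cap\mathcal N^-)\big)\le(2\eta+o(1))\Phi. \tag{15}$$

*Step 2: neurons that stay near copy the target.* Call $(i,t)$ *locked to $j$* if $(i,t,y)\in\mathcal N^+\cap\mathcal N^-$ for a set of $y\in\Sigma_j$ of positive measure.

For such a pair, (10) at stage $r+1$ gives $w_i=\varsigma W_j+o(a)$ for a sign $\varsigma$, because $k^4\delta_{r+1}=k^{-3}a$. In particular, $j$ is unique. Since $|g_i^\pm|\le2\delta_{r+1}$ at some $y\in\Sigma_j$, we obtain
$$\hat s_i^\pm=\varsigma s_j^\pm+o(a),\qquad\text{and hence}\qquad\hat e_i^\pm=e_j^0+e_j^\pm+o(a).$$
Now let $\psi_i$ compare the two children. By (12),
$$\psi_i(t)=4m^2a^2\Theta_j(t)+o(a^2)\quad\text{if }(i,t)\text{ is locked to }j. \tag{16}$$

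Let $\mathcal T$ be the union of the sets $\{(i,t)\}\times\Sigma_j$ over locked pairs. We have $g_i^+=o(a)$ on all of $\mathcal T$, so its active points lie in $\mathcal N\cup\mathcal E^+$. They fill a fraction $1-o(1)$ of each slice. Together with (15), this gives
$$\lambda(\mathcal T\setminus\mathcal N)=o(\Phi),\qquad\lambda(\mathcal N\setminus\mathcal T)\le(2\eta+o(1))\Phi. \tag{17}$$

*Step 3: the certificate is violated.* For pairs that are not locked, use (9) and (13), with the $+$ child first. The triples counted in (13) then lie in $(\mathcal N\setminus\mathcal T)\cup\mathcal E^+$. So these pairs contribute at least $-784a^2(2\eta+o(1))\Phi$ to the sum in (8).

For locked pairs, use (14), (16), (17) and $|\Theta_j|\le\Gamma^2$. They contribute at least $4m^2a^2(c_0-2\eta\Gamma^2-o(1))\Phi$. Since $8m^2\Gamma^2\le1$, inequality (8) yields
$$0\ge a^2\Phi\,\big(4m^2c_0-1569\,\eta-o(1)\big).$$
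The right side is positive for large $k$, which is a contradiction. ∎

### B.5 End of the Proof of Proposition 1

Apply Lemma 6 repeatedly while $\Phi>0$. Let $i$ have the largest $D_i$ among the neurons occurring in $\mathcal N$. Condition 3 gives
$$k^{-4}D_i<\Phi\le k|S|D_i .$$
There are at most $k_S$ such intervals. For large $k$, a sequence that decreases by the factor $1-\eta$ has at most $6\eta^{-1}\log k$ terms in each. So $\Phi=0$ at some stage
$$r\le6\eta^{-1}k_S\log k<k^2 .$$

At that stage $\mathcal N$ is empty. Form the two children with any test signal. By (13), the parent's periodic solution $\zeta$ solves (7) for both of them. Lemma 4 then gives $\|\xi^+-\xi^-\|\le2\varepsilon$.

On the other hand, some $|(G_Sv)_j|$ reaches $\sqrt{c_0}$. By (12), $2\varepsilon\ge2ma_r\sqrt{c_0}-o(a_r)$, and so $\varepsilon\ge k^{-10(r+2)}$. This proves Proposition 1 with $K=60/\eta+20$. ∎

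### B.6 Proof of Corollary 1

Let $z_*$ be the equilibrium. The zero input gives $Cz_*=0$. Take an admissible solution with $x(0)=0$, and multiply its input by a small $\theta>0$. The target is positively homogeneous, so its response is $\theta x$.

As $\theta\to0$, each rescaled activation $(f_i(p+\theta s)-f_i(p))/\theta$ converges locally uniformly in $s$ to a two-slope function, with slopes in the original interval. The limiting network therefore satisfies the same inequality (2).

The rescaled responses $(z-z_*)/\theta$ converge to its response on compact time intervals. So its error is at most $\varepsilon$ on all admissible solutions with $x(0)=0$, and the proof of Theorem 1 applies.

Finally, a $0$-model is also exact when started from $z_*$, as one sees by delaying the input for longer and longer times. It would then meet the accuracy requirement for every $\varepsilon$, which the bound excludes. ∎

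## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 2

Take $h$ and $T$ from Lemma 1, and set $y_0=0$. Consider the chain
$$\dot y_i=\frac{T(y_{i-1})-y_i}h+u,\qquad y_i(0)=x(0),\qquad i=1,\dots,L, \tag{18}$$
with readout $y_L$. Its comparison matrix is triangular with diagonal $-1/h$, so it is certified by Lemma 2.

The target satisfies $\dot x=(T(x)-x)/h+u$. Variation of constants gives
$$\sup_t\|y_i-x\|_*\le(1-ch/2)\sup_t\|y_{i-1}-x\|_* .$$
Therefore $\sup_t\|y_L-x\|\le\kappa e^{-chL/2}\sup_t\|x\|\le\varepsilon\sup_t\|x\|$. ∎

### C.2 Proof of Theorem 3

We predict $x$ with the chain (18). We then generate the remaining error exactly, through a feedback loop of small gain. The parameters $\delta,\lambda,\Lambda,K,\eta$ will be chosen in that order.

**Step 1: linearization.** Apply the Weierstrass theorem to the derivatives $f_i'$. On the ball of radius $2$, this gives $F=\Pi+\Psi$. Here $\Pi$ is polynomial, and $\Psi(x)=A\psi(Wx+b)$ has globally $\delta$-Lipschitz activations.

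Let $y$ be the output of (18) with accuracy $\eta<1$. Along an admissible solution, put $J(t)=D\Pi(y(t))$. For $t<0$, put $J=-c_1I$, where $c_1=c/2$.

In the rest of this proof, norms are maximum norms. For small $\delta$, Lemma 1 shows that $J$ and its transition matrix $\Phi$ satisfy
$$\|J\|\le\ell_1,\qquad\|\Phi(t,t-s)\|\le\kappa_1e^{-c_1s}\quad(s\ge0),$$
where $\ell_1$ and $\kappa_1$ depend only on the target.

**Step 2: an approximate inverse of $d/dt-J$.** Let $\lambda_0=\lambda\ge1$ and $\lambda_i=\Lambda\ge\lambda$ for $i\ge1$. Let $X_i$ be independent exponential variables with rates $\lambda_i$. Define $C_0=I$ and
$$C_i(t)=\mathbb E\,\Phi(t,t-X_0-\dots-X_{i-1}).$$
Conditioning on $X_{i-1}$ and differentiating gives
$$\dot C_i=JC_i+\lambda_{i-1}(C_{i-1}-C_i). \tag{19}$$
The initial values $C_i(0)$ are constants. With $\varrho=\Lambda/(\Lambda+c_1)$, we have $\|C_i\|\le\kappa_1\varrho^{i-1}$ for $i\ge1$. Hence
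$$\sum_{i\ge0}\frac{\sup\|C_i\|}{\lambda_i}\le\kappa_2:=1+\kappa_1(1+1/c_1). \tag{20}$$
All suprema are over times and admissible solutions.

Put $U_{-1}=J$ and $U_i=\lambda_i(C_{i+1}-C_i)$. For $0\le i\le K$, define
$$R_i=U_i-U_{i-1}-\mathbf 1_{i=K}\,\Lambda C_{K+1}.$$
The matrix $C_{K+1}$ cancels in $R_K$. So, apart from the term $-J$ in $R_0$, each $R_i$ is affine in $C_1,\dots,C_K$.

To estimate these matrices, fix $t$ and let $H(s)=\mathbb E\,\Phi(t,t-s-X_0)$. Then $\|H'(s)\|\le\kappa_1\ell_1e^{-c_1s}$. Also $H'(s)=\lambda(H(s)-\Phi(t,t-s))$, so $\|H''(s)\|\le2\lambda\kappa_1\ell_1e^{-c_1s}$ almost everywhere.

Integration by parts gives $\lambda_i\,\mathbb E[\varphi(s+X_i)-\varphi(s)]=\mathbb E\,\varphi'(s+X_i)$ for Lipschitz $\varphi$. Applying this to $H$ and to $H'$ yields
$$U_i=\mathbb E\,H'(X_1+\dots+X_i)\quad(i\ge0),\qquad U_i-U_{i-1}=\Lambda^{-1}\mathbb E\,H''(X_1+\dots+X_i)\quad(i\ge1).$$
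Therefore
$$\theta:=\sum_{i=0}^K\frac{\sup\|R_i\|}{\lambda_i}\le\frac{(1+\kappa_1)\ell_1}\lambda+\frac{2\lambda\kappa_1\ell_1}{c_1\Lambda}+\kappa_1\varrho^K. \tag{21}$$

**Step 3: an exact system.** Add states $w_0,\dots,w_K\in\mathbb R^n$, initially zero, with
$$\dot w_0=-\lambda w_0+v,\qquad\dot w_i=-\lambda_iw_i+\lambda_{i-1}w_{i-1}\quad(1\le i\le K), \tag{22}$$
$$v=F(x)+u-\dot y-J(x-y)-\sum_{i=0}^KR_iw_i .$$
By (19), the sum $E=\sum_{i=0}^KC_iw_i$ satisfies $\dot E=JE+v+\sum_iR_iw_i$. Thus $\frac d{dt}(y+E-x)=J(y+E-x)$. This quantity is initially zero, so it vanishes for all time. For any $M>0$, the target's solution therefore satisfies
$$\dot x=F(x)+u+M\Big(y+\sum_{i=0}^KC_iw_i-x\Big). \tag{23}$$

The model consists of (18), (19) for $i\le K$, (22) and (23), with readout $x$. By (18), $u-\dot y$ is a network function of the chain states.

If $\theta\le1/2$, all states are bounded uniformly over admissible solutions. For the $w_i$, this follows from $\lambda_i\|w_i\|\le\sup\|v\|$ and $\sup\|v\|\le\text{const}+\theta\sup\|v\|$, applied on each finite time interval.

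**Step 4: conversion to a network.** Every polynomial is a linear combination of powers of affine forms. On a box, each power can be replaced by a Lipschitz activation that is constant outside the relevant interval. We make this replacement on boxes containing all the values from Step 3. By uniqueness of solutions, the resulting network is still exact.

The *gain* of a term in a block of states is the largest row sum of its contribution to the comparison matrix in those columns. Let $C_\Pi$ denote constants that depend only on $\Pi$ and the target. We scale the terms before converting them, as follows.

- For scalars $|p|\le\bar p$ and $|q|\le\bar q$, use
$$pq=\tfrac14\bar p\bar q\big[(p/\bar p+q/\bar q)^2-(p/\bar p-q/\bar q)^2\big].$$
Its gain in $q$ is $2\bar p$. This handles $C_iw_i$, $U_0w_0$, and $R_iw_i$ for $i\ge1$.
- The terms $JC_i$ and $Jw_0$ are linear in their second factor. Rescaling that factor to the unit box gives gain at most $C_\Pi$ in it.
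- In $v$, write $F(x)-J(x-y)=\Psi(x)+\Pi(y)+Q(y,x-y)$. Every monomial of $Q$ has degree at least two in $x-y$. Using $(x-y)/\eta$ as the variable gives $Q$ a gain at most $C_\Pi\eta$ in $x$. The gain of $\Psi$ is $O(\delta)$.

**Step 5: the certificate.** Order the states as the chain, then $C_1,\dots,C_K$, then $(x,w)$. The comparison matrix is block triangular. The chain block is Hurwitz, and so are the $C_i$ blocks once $\lambda>C_\Pi$.

For the last block, use the positive vector with entries $8n\kappa_2$ on $x$ and $(1+i/K)/\lambda_i$ on $w_i$. Let $g_F>0$ bound the gain of $F$, and take $M=3g_F$.

- The rows of $w_i$ with $i\ge1$ give $-1/K$.
- By (20), the rows of $x$ give at most $(g_F-M)8n\kappa_2+4nM\kappa_2<0$.
- The rows of $w_0$ give at most
$$-1+8n\kappa_2\big(O(\delta)+C_\Pi\eta\big)+C_\Pi/\lambda+4n\theta .$$

Choose $\delta$ small, which fixes $\Pi$. Then choose $\lambda$, $\Lambda$ and $K$ large in turn, and finally $\eta$ small. By (21), the last expression is negative and $\theta\le1/2$. Lemma 2 now shows that the model is certified.

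Finally, add to each activation a large multiple of the identity and subtract its value at zero, compensating in the affine part of the network. This changes neither the dynamics nor the validity of (2), and it makes the activations strictly increasing and zero at the origin. ∎
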